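\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title[A square-root law for the price of unpunctuality]{A Square-Root Law for the Price of Unpunctuality\\ in Appointment Queues with Random Service}
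\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a single-server queue whose customers have equally spaced appointments, miss them by i.i.d.\ amounts $T_k$, and bring i.i.d.\ service requirements with finite positive variance. The known heavy-traffic limits do not distinguish this queue from the punctual one. We determine the price of unpunctuality $\Gamma$, the amount it adds to the mean stationary workload found on arrival. With spare capacity $\eps\in(0,1]$, and for every law of the $T_k$,
\[
1+\Gamma\asymp 1+\E\min\bigl\{|T_0-T_1|^{1/2},\,1/\eps\bigr\},
\]
with constants that depend only on the service law. For a fixed law of the $T_k$, the price has a finite limit as $\eps\downarrow0$ if and only if $\E|T_0|^{1/2}<\infty$. Otherwise we give its exact asymptotics, without assuming regular variation. As an application, we find the corresponding correction to the workload distribution, tested against smooth functions.
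\end{abstract}

\maketitle

\section{Introduction}

A clinic, a vaccination centre or a runway that works by appointment would have no queue if everybody came on time and every service took as long as planned. In practice both conditions fail. An operator who considers spending effort on punctuality therefore needs to know how much of the waiting is caused by unpunctuality, and which feature of the customers' behaviour is responsible for it.

The standard model gives customer $k\in\Z$ the appointment $k$ and the arrival time
\[
A_k:=k+T_k,
\]
where the $T_k$ are i.i.d.\ with law $F$. Service requirements are i.i.d.\ with mean $1$ and variance $\sigma^2\in(0,\infty)$, and one server works at speed $1+\eps$. This is the S/G/1 queue. Let $W$ be the stationary workload that a customer finds on arrival, and let $W^0$ be the same quantity when everybody is punctual. We call
\[
\Gamma:=\E W-\E W^0
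\]
the \emph{price of unpunctuality}.

\medskip

The model goes back to Winsten \cite{Win59} and Mercer \cite{Mer60}, who treated bounded perturbations. Kingman's heavy-traffic theorem \cite{Kin62} covers nonnegative perturbations with finite mean. Araman and Glynn \cite{AG12} treated Pareto-like perturbations with infinite mean, for which the arrival process has a fractional Brownian limit (see \cite{AG23} for the boundary cases), and Araman, Chen, Glynn and Xia \cite{ACGX22} returned to the finite-mean case. The common conclusion is that S/G/1 has the same heavy-traffic limit as the punctual queue, whose mean workload is about $\sigma^2/(2\eps)$. These limits are too coarse to see $\Gamma$. For this reason \cite{ACGX22} concentrates on deterministic service, as do \cite{GNS11,AG22}.

Della Corte and Mandjes \cite{DM26} recently proved a sample-path large deviations principle for many independent scheduled streams, and deduced one for the workload. With random service, their rate function is an infimum over pairs of arrival and service paths, and the division of the congestion between the two causes is left open. That question is our starting point. We study it for a single stream in steady state.

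Two other lines of work are close. Corrected diffusion approximations \cite{Sie79,BG06} refine the heavy-traffic limit for random walks, and \cite{AG05} considers a walk perturbed by a stationary sequence. Here the perturbation only has stationary increments, its variance may be unbounded, and we want bounds that are uniform in $F$. Fendick and Whitt \cite{FW89} and Whitt and You \cite{WY18} proposed to approximate the mean workload through the index of dispersion of the input at a load-dependent time. Formula \eqref{eq:intro2} below is a rigorous second-order statement of that kind.

\medskip

Put $D:=|T_0-T_1|$. Our first result is that, for all $F$ and all $\eps\in(0,1]$,
\begin{equation}\label{eq:intro1}
1+\Gamma\asymp1+\E\min\{\sqrt D,1/\eps\},
\end{equation}
with constants that depend only on the service law. Thus a spread of $b$ slots costs order $\sqrt b$ service times, until $b$ reaches $\eps^{-2}$. Our second result concerns fixed $F$ and $\eps\downarrow0$. If $\E|T_0|^{1/2}<\infty$, then $\Gamma$ has a finite limit. If not, then $\Gamma\to\infty$ and
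\begin{equation}\label{eq:intro2}
\Gamma\sim\frac1{2\eps}\,\E\min\Bigl\{1,\frac{\eps^2D}{\sigma^2N^2}\Bigr\},
\end{equation}
where $N$ is standard normal and independent of $D$. The arrival process changes character when the first moment of $F$ becomes infinite, but the price remains bounded until the moment of order $1/2$ does. To the best of our knowledge, neither \eqref{eq:intro1}, nor this threshold, nor \eqref{eq:intro2} was known.

The reason for the square root is, informally, the following. The workload $W^0$ is the maximum of a random walk. Over $r$ steps, unpunctuality perturbs the walk by an amount $h$ with $h^2\approx\E\min\{r,D\}$. The perturbation has mean zero, so it raises the expected maximum only by moving its location. A point at distance about $r$ from the maximum comes within $h$ of it with probability about $h/\sqrt r$. Scale $r$ therefore contributes $h^2/\sqrt r$, and summing over dyadic $r\le\eps^{-2}$ gives \eqref{eq:intro1}.

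Viewing a path from its maximum in order to measure a small perturbation is the method of Asmussen, Glynn and Pitman \cite{AGP95} for discretization errors. The path decomposition we use is due to Tanaka \cite{Tan89} and Bertoin \cite{Ber93}. A Gaussian relative of \eqref{eq:intro2} is the derivative of the expected supremum of fractional Brownian motion at Hurst index $1/2$, computed in \cite{BDR22}.

\medskip

Section~\ref{sec:prelim} collects classical facts on random walks. Section~\ref{sec:model} defines the queue and estimates the fluctuations of the arrival times. Section~\ref{sec:max} expresses $\Gamma$ through the walk seen from its maximum. The main theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:dist} treats the workload distribution. Two longer proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

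Throughout, $C$ and $\kappa$ are positive constants that depend only on the service law, and on the test function when there is one. They may change from line to line, and $\asymp$ refers to such constants. We write $\|\cdot\|_q$ for the $L^q$ norm and $\mathcal D:=\{1,2,4,\dots\}$. Sums over $r$ and $l$ run over $\mathcal D$.

\subsection{Main definitions}
Let $R$ be a random walk with $R_0=0$, whose step $\zeta$ has mean $-\eps<0$ and variance $\sigma^2\in(0,\infty)$.

\begin{definition}[Ladder variables]\label{def:ladder}
Set
\[
\ell^\up:=\inf\{n\ge1:R_n>0\},\qquad \ell^\dn:=\inf\{n\ge1:R_n\le0\},\qquad p:=\Pbb(\ell^\up=\infty).
\]
We omit the arrow in statements that concern both types. If $\ell<\infty$, let $H:=|R_\ell|$ and $(\hat\ell,\hat H):=(\ell,H)$. If $\ell=\infty$, let $H:=\infty$ and $(\hat\ell,\hat H):=(0,0)$. Put $\mu:=\E\hat H$.

Let $(\ell_i,H_i)$ be the ladder variables of independent copies $R^{(i)}$, $i\ge1$, of $R$. Define
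\[
t_i:=\sum_{j\le i}\ell_j,\qquad s_i:=\sum_{j\le i}H_j,\qquad \nu_y:=\min\{i:s_i>y\},\qquad U:=\sum_{i\ge0}\Pbb(s_i\in\cdot\,).
\]
Here $U$ is a measure on $[0,\infty)$, and $U([0,y])=\E\nu_y$.
\end{definition}

\begin{definition}[Brownian excursion lengths]
For $a\ge0$, let
\[
\Pi_a(du):=\frac{e^{-a^2u/(2\sigma^2)}}{\sigma\sqrt{2\pi u^3}}\,du,\qquad u>0.
\]
\end{definition}

Clearly $\Pi_\eps(r\,\cdot)=r^{-1/2}\Pi_{\eps\sqrt r}(\cdot)$. Direct integration shows that $\theta_a(z):=\int(1-e^{-zu})\Pi_a(du)$ is the positive root of $a\theta+\sigma^2\theta^2/2=z$. The substitution $u=\sigma^2w^2/\eps^2$ shows that
\begin{equation}\label{eq:chi}
\eps u\,\Pi_\eps(du)\quad\text{is the law of}\quad\sigma^2N^2/\eps^2 .
\end{equation}

\subsection{Classical identities}
We use Wald's identities and the following three facts; see \cite[Chapters XII and XVIII]{Fel71} and \cite[Chapters VIII and X]{Asm03}. The Wiener--Hopf factorization gives
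\begin{equation}\label{eq:WH}
\bigl(1-\E[s^{\ell^\up};\ell^\up<\infty]\bigr)\bigl(1-\E s^{\ell^\dn}\bigr)=1-s,\qquad 0<s<1.
\end{equation}
The duality lemma gives
\begin{equation}\label{eq:dual}
\sum_{n\ge0}\Pbb(\ell^\up>n,\,-R_n\in\cdot\,)=U^\dn .
\end{equation}
Finally, $\overline R:=\max_{n\ge0}R_n$ has finite mean. If $\zeta$ is independent of $\overline R$ and $I:=(\overline R+\zeta)^-$, then
\begin{equation}\label{eq:idle}
\E I=\eps,\qquad 2\eps\,\E\overline R=\sigma^2+\eps^2-\E I^2 .
\end{equation}

\section{Model and Assumptions}\label{sec:model}

\subsection{The appointment queue}
We take the slot length as the unit of time. The law $F$ of the $T_k$ is an arbitrary probability measure on $\R$. Our only assumption concerns the service requirements.

\begin{assumption}[Random service]\label{ass}
The service requirements are i.i.d., nonnegative and independent of $(T_k)$, with mean $1$ and variance $\sigma^2\in(0,\infty)$.
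\end{assumption}

The server has speed $c:=1+\eps$, with $\eps\in(0,1]$. Customers are served in order of arrival, and ties are broken by index. Let $\pi_n$ be the $n$th predecessor of customer $0$ in this order, so that $\pi_0=0$ and $\pi_{-n}$ is the $n$th successor. Let $S_n$ be the requirement of customer $\pi_n$, and put
\[
X_n:=n-(A_0-A_{\pi_n})\quad(n\in\Z),\qquad R_n:=\sum_{i=1}^n(S_i-c)\quad(n\ge0).
\]
The processes $X$ and $R$ are independent. By Loynes' formula \cite{Loy62},
\begin{equation}\label{eq:loynes}
W=\sup_{n\ge0}\Bigl(\sum_{i=1}^nS_i-c(A_0-A_{\pi_n})\Bigr)=\sup_{n\ge0}(R_n+cX_n),\qquad W^0=\max_{n\ge0}R_n .
\end{equation}
The waiting time is $W/c$. Since $0\le I\le c$ in \eqref{eq:idle},
\begin{equation}\label{eq:W0}
\frac{\sigma^2}{2\eps}-\frac12\le\E W^0\le\frac{\sigma^2}{2\eps}.
\end{equation}

\subsection{Fluctuations of the arrival times}
Define
\[
V(t):=\E\min\{t,D\},\qquad v(t):=1+V(t),\qquad\Psi:=1+\E\min\{\sqrt D,1/\eps\}.
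\]
The function $v$ is nondecreasing and concave, $v(t)/t$ is nonincreasing, and $v(t)\le2t$ for $t\ge1$. For fixed $F$, we have $v(t)/t\to0$ as $t\to\infty$.

\begin{proposition}\label{prop:X}
The $\pi_n$ are almost surely well defined, and the following hold.
\begin{enumerate}[(a)]
\item For each $m\in\Z$, the process $(X_{m+n}-X_m)_{n\in\Z}$ has the law of $X$. Moreover, $\E X_n=0$.
\item $\|X_n\|_8\le C\sqrt{v(|n|)}$.
\item Along any sequence of pairs $(F,n)$ with $v(|n|)\to\infty$, the ratio $X_n/\sqrt{v(|n|)}$ converges in law to $N$. Consequently $\E X_n^2\sim v(|n|)$ and $\E(X_n^+)^2\sim v(|n|)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J$ be an interval of length $t$, and let $q_k:=\Pbb(A_k\in J)$. Then $\sum_kq_k$ is the expected number of integers in $J-T_0$. Likewise, $\sum_kq_k(1-q_k)$ is the expected number of integers in $(J-T_0)\setminus(J-T_1)$, which is an interval of length $\min\{t,D\}$. So the number of arrivals in $J$ has mean within $1$ of $t$ and variance within $1$ of $V(t)$. In particular, the arrival times are locally finite and unbounded in both directions, and the $\pi_n$ are well defined.

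Let $Q(t)$ count the predecessors of customer $0$ who arrive in $[A_0-t,A_0]$. Given $T_0$, it is a sum of independent indicators. Excluding customer $0$, and the successors who arrive exactly at $A_0$, changes the success probabilities by at most $2$ in total. Hence the conditional mean and variance of $Q(t)$ are within $3$ of $t$ and $V(t)$. For $n\ge1$ and $x\le n$,
\[
\{X_n\ge x\}=\{Q(n-x)\ge n\},
\]
and $X_n\le n$ always. Since $V(n+x)\le V(n)+x$ for $x\ge0$, Bernstein's inequality gives
\[
\Pbb(|X_n|>x)\le2\exp\Bigl(-\frac{\kappa x^2}{v(n)+x}\Bigr),\qquad x\ge6.
\]
This proves (b) for $n\ge1$. For (c), take $x=u\sqrt{v(n)}$ with $u$ fixed. Then $x/n\to0$, so $v(n-x)/v(n)\to1$, and the Berry--Esseen theorem for sums of independent indicators gives the normal limit. The moments converge by (b).

For (a), write $\mathbf T=(T_j)_j$ and $\vartheta_k\mathbf T=(T_{k+j})_j$. We have $\pi_m(\mathbf T)=k$ if and only if $\pi_{-m}(\vartheta_k\mathbf T)=-k$. Thus, for measurable $f\ge0$,
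\[
\E f(\vartheta_{\pi_m}\mathbf T)=\sum_k\E[f(\vartheta_k\mathbf T);\pi_m=k]=\sum_k\E[f(\mathbf T);\pi_{-m}=-k]=\E f(\mathbf T).
\]
As $X_n(\vartheta_{\pi_m}\mathbf T)=X_{m+n}-X_m$, the increments are stationary. Then $n\E X_1=\E X_n=O(\sqrt n)$ forces $\E X_n=0$. Finally, $X_{-n}$ has the law of $-X_n$, which extends (b) and (c) to negative $n$.
\end{proof}

\subsection{Dyadic scales}
To control maxima of $X$ without regularity assumptions on $F$, we use the envelope
\[
\bar v(r):=\max_{l\in\mathcal D,\ l\le r}(r/l)^{1/3}v(l),\qquad r\in\mathcal D .
\]
The properties of $v$ give, for $l\le r$ in $\mathcal D$,
\begin{equation}\label{eq:vbar}
\max\{v(r),r^{1/3}\}\le\bar v(r)\le2r,\qquad (r/l)^{1/3}\bar v(l)\le\bar v(r)\le(r/l)\bar v(l).
\end{equation}
Set
\[
M_r:=\max_{|k|\le4r}|X_k|,\qquad\omega_r(b):=\max\{|X_j-X_k|:|j|,|k|\le4r,\ |j-k|\le b\}.
\]

\begin{lemma}\label{lem:chain}
For $r\in\mathcal D$ and $1\le b\le r$,
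\[
\|M_r\|_8\le C\sqrt{\bar v(r)},\qquad\|\omega_r(b)\|_8\le C(b/r)^{1/24}\sqrt{\bar v(r)}.
\]
\end{lemma}

\begin{proof}
For $0\le k\le r$, the value $X_k$ is a sum of increments over dyadic blocks of $[0,r]$, at most one of each length $l\le r$. The largest absolute increment over the $r/l$ blocks of length $l$ has $L^8$ norm at most
\[
C(r/l)^{1/8}\sqrt{v(l)}\le C(l/r)^{1/24}\sqrt{\bar v(r)}.
\]
Summing over $l$ and using stationarity gives the first bound. For the second, cover $[-4r,4r]$ by $8r/l$ blocks of dyadic length $l\in[b,2b)$. The first bound, applied to each block, gives $\|\omega_r(b)\|_8\le C(r/l)^{1/8}\sqrt{\bar v(l)}$. Now use \eqref{eq:vbar}.
\end{proof}

Let $L$ be the element of $\mathcal D$ with $\eps^{-2}\le L<2\eps^{-2}$. Given $\Lambda\ge1$, call $r\in\mathcal D$ \emph{$\Lambda$-regular} if $\bar v(r)\le\Lambda v(r)$.

\begin{lemma}\label{lem:scales}
We have $\sum_{r\le L}v(r)/\sqrt r\asymp\Psi$. Moreover, for $K\in\mathcal D$,
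\[
\sum_{r\le KL}\frac{\bar v(r)}{\sqrt r}\le C\sqrt K\,\Psi,\qquad
\sum_{\substack{r\le KL\\ r\text{ not }\Lambda\text{-regular}}}\frac{\bar v(r)}{\sqrt r}\le C\sqrt{K/\Lambda}\,\Psi .
\]
\end{lemma}

\begin{proof}
The sum $\sum_{r\le KL}\min\{r,d\}/\sqrt r$ is comparable to $\min\{\sqrt d,\sqrt{KL}\}$ for $d\ge1$, and is bounded for $d<1$. This gives the first claim, and also $\sum_{r\le KL}v(r)/\sqrt r\le C\sqrt K\Psi$. Next, for some $l\le r$,
\[
\bar v(r)/\sqrt r=(l/r)^{1/6}\,v(l)/\sqrt l .
\]
If $r$ is not $\Lambda$-regular, then $r>\Lambda^3l$, because $v(l)\le v(r)$. Summing first over $r$ and then over $l$ gives both bounds.
\end{proof}

\section{The walk seen from its maximum}\label{sec:max}

\subsection{A path identity}
Let $\tau$ be the first time at which $R$ attains its maximum $W^0$. Define
\[
Y_k:=X_{\tau+k}-X_\tau,\qquad Z_k:=\begin{cases}R_\tau-R_{\tau+k},&k\ge-\tau,\\ \infty,&k<-\tau.\end{cases}
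\]
By Proposition~\ref{prop:X}(a), $Y$ is independent of $R$ and has the law of $X$. From now on, $M_r$ and $\omega_r$ are computed from $Y$. For an amplitude $\lambda\in(0,2]$ and $r\in\mathcal D\cup\{\infty\}$, put
\[
G_r=G_r(\lambda):=\sup_{|k|\le r}(\lambda Y_k-Z_k),\qquad G:=G_\infty(c).
\]
Since $Z\ge0$ and $Y_0=Z_0=0$, the variable $G_r(\lambda)$ is nonnegative, and nondecreasing in both $r$ and $\lambda$. By \eqref{eq:loynes},
\begin{equation}\label{eq:path}
W=W^0+cX_\tau+G .
\end{equation}

\subsection{Decomposition into independent pieces}
The next lemma is the decomposition of \cite{Tan89,Ber93}. We include a proof to fix the treatment of ties.

\begin{lemma}\label{lem:pieces}
The sequences $(Z_{-k})_{k\ge1}$ and $(Z_k)_{k\ge1}$ are independent. They can be realized from the copies $R^{(i)}$ of Definition~\ref{def:ladder}, using type $\up$ for the first and type $\dn$ for the second, by
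\begin{equation}\label{eq:pieces}
Z_{\mp k}=s_i+\bigl|R^{(i)}_{t_i-k}\bigr|\qquad\text{if }t_{i-1}<k\le t_i<\infty,
\end{equation}
and $Z_{-k}=\infty$ beyond the last finite $t_i^\up$. The pair $(\tau,W^0)$ is the last finite pair $(t_i^\up,s_i^\up)$.
\end{lemma}

We call the stretch $t_{i-1}<k\le t_i$ the $i$th \emph{piece} on its side. On it, $Z\ge s_i$, with equality at the far end.

\begin{proof}
The time $\tau$ is the last strict ascending ladder epoch. So the path before $\tau$ consists of a geometric number of i.i.d.\ ladder excursions, and listing them in reverse order gives \eqref{eq:pieces} for negative indices. The path after $\tau$ is independent of it, with the law of $R$ conditioned on $\ell^\up=\infty$.

Let $k_1$ be the first $k\ge1$ at which $\max_{j\ge1}R_j$ is attained. Then
\[
\{\ell^\up=\infty,\,k_1=k\}=\{R_k\le0,\ R_j<R_k\text{ for }0<j<k\}\cap\{R_{k+j}\le R_k\text{ for all }j\ge0\}.
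\]
The two events on the right are independent, and the second has probability $p$. The first says that $\ell^\dn=k$ when the first $k$ steps are taken in reverse order. Hence the conditioned walk consists of a reversed descending excursion, followed by an independent copy of itself. Iterating gives \eqref{eq:pieces} for positive indices.
\end{proof}

\subsection{Ladder estimates}
We need estimates that are uniform as the drift vanishes.

\begin{lemma}\label{lem:ladder}
There are $\eps_0\in(0,1]$, $\kappa_0>0$ and a nonincreasing integrable function $g$ on $[0,\infty)$, depending only on the service law, such that the following hold for $\eps\le\eps_0$ and both types.
\begin{enumerate}[(a)]
\item $\Pbb(s_i\le y)\le e^{y-\kappa_0i}$ and $\|\nu_y\|_2\le C(1+y)$. Every interval of length $y$ has $U$-measure at most $C(1+y)$.
\item $\Pbb(\hat H>x)\le g(x)$, $\mu\asymp1$ and $p=\eps/\mu^\dn$.
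\item $\E\hat\ell\le C/\eps$. As $\eps\downarrow0$, we have $\E\hat\ell\sim\mu/\eps$ and $\mu^\up\mu^\dn\to\sigma^2/2$.
\item $\E\min\{\hat\ell/t,1\}\le C/\sqrt t$ for $t\ge1$.
\item If $t\to\infty$ and $\eps\sqrt t\to a\in[0,\infty)$, then $\sqrt t\,\Pbb(\hat\ell>ut)/\mu\to\Pi_a((u,\infty))$ for every $u>0$.
\item $\limsup_{\eps\downarrow0}\eps\,\E[\hat\ell\min\{1,\eps^2\hat\ell/K\}]\le C/K$ for $K\ge1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:ladder}. We assume $\eps\le\eps_0$ from here on, unless stated otherwise. We have $\E\tau=\E\hat\ell^\up/p<\infty$, so $X_\tau$ is integrable and $\E[X_\tau\mid R]=0$. Therefore \eqref{eq:path} gives
\begin{equation}\label{eq:GammaG}
\Gamma=\E G .
\end{equation}

\subsection{Near-maxima}
Let $m_r:=\inf_{|k|>r}Z_k$, and let $q(r)$ be the sum over the two types of $\E[\min\{\hat\ell/r,1\}^2]$.

\begin{lemma}\label{lem:near}
For $y\ge0$, $r\in\mathcal D$ and $t\ge1$, the following hold.
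\begin{enumerate}[(a)]
\item $\Pbb(m_r\le y)\le C(1+y)/\sqrt r$.
\item $\Pbb(m_r\le y)\le C(1+y)q(r)+C(1+y)^2/(\eps r)^2$.
\item The probability that $R$ stays in $(-\infty,y]$ up to time $t$ is at most $C(1+y)(t^{-1/2}+\eps)$. The same holds for $[-y,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point with $Z\le y$ lies in a piece with index $i<\nu_y$. So $m_r\le y$ implies that, on one of the two sides,
\[
\Sigma:=\sum_{i\le\nu_y}e_i\ge1,\qquad\text{where }e_i:=\min\{\hat\ell_i/r,1\}.
\]
Wald's identities give
\[
\E\Sigma=\E\nu_y\,\E e_1,\qquad\E\Sigma^2\le2\,\E\nu_y\,\E e_1^2+2\,\E\nu_y^2\,(\E e_1)^2 .
\]
Now (a) and (b) follow from Markov's inequality and Lemma~\ref{lem:ladder}(a),(c),(d). In (c), the walk has left the half-line by its $\nu_y$th ladder epoch of the appropriate type. The same argument bounds $\Pbb(t_{\nu_y}>t)$ by $\E\nu_y\,\E\min\{\ell/t,1\}\le C(1+y)(t^{-1/2}+p)$.
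\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}[Square-root law]\label{thm:law}
Under Assumption~\ref{ass}, there is a constant $C$, depending only on the service law, such that for every law $F$ on $\R$ and every $\eps\in(0,1]$ we have $\Gamma\ge0$ and
\[
C^{-1}\bigl(1+\E\min\{\sqrt D,1/\eps\}\bigr)\le1+\Gamma\le C\bigl(1+\E\min\{\sqrt D,1/\eps\}\bigr).
\]
\end{theorem}

\begin{theorem}[Heavy-traffic asymptotics]\label{thm:sharp}
Under Assumption~\ref{ass}, fix $F$ and let $\eps\downarrow0$.
\begin{enumerate}[(a)]
\item If $\E|T_0|^{1/2}<\infty$, then
\[
\Gamma\to\Gamma_0:=\E\sup_{k\in\Z}(X_k-Z^0_k)<\infty.
\]
Here $Z^0$ is independent of $X$, has $Z_0^0=0$, and is built by \eqref{eq:pieces} from walks with steps $S_i-1$.
\item If $\E|T_0|^{1/2}=\infty$, then $\Gamma\to\infty$ and
\[
\Gamma\sim\frac12\int_0^\infty V(u)\,\Pi_\eps(du)=\frac1{2\eps}\,\E\min\Bigl\{1,\frac{\eps^2D}{\sigma^2N^2}\Bigr\}.
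\]
\end{enumerate}
\end{theorem}

\begin{remark}
Up to an error $1/t$, the ratio $V(t)/t$ is the variance per unit time of the number of arrivals in a window of length $t$. Part (b) therefore says that the contribution of the arrivals to Kingman's formula is obtained by averaging this index of dispersion over the random window length $\sigma^2N^2/\eps^2$.
\end{remark}

We prove both theorems by writing $G$ as the sum of $G_1$ and the increments $G_{2r}-G_r$. There are four steps:
\begin{enumerate}
\item bound every increment from above;
\item evaluate the increment at a regular scale where the perturbation is weak;
\item lower the amplitude $\lambda$, so that Step 2 applies to every $F$, to get the lower bound;
\item sum the increments for fixed $F$.
\end{enumerate}

\subsection{The upper bound}
Since $G_r\ge0$,
\begin{equation}\label{eq:incr}
0\le G_{2r}-G_r\le\lambda M_r\,\1\{m_r\le\lambda M_r\}.
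\end{equation}
Conditioning on $Y$ and using Lemmas~\ref{lem:chain} and~\ref{lem:near}(a), we obtain
\begin{equation}\label{eq:upper}
\E G_1\le C,\qquad\E(G_{2r}-G_r)\le C\,\bar v(r)/\sqrt r .
\end{equation}
For $r\ge L$ we use Lemma~\ref{lem:near}(b) instead. With \eqref{eq:vbar}, it gives
\[
\E(G_{2r}-G_r)\le C\bar v(r)q(r)+C\,\frac{L\,\bar v(r)^{3/2}}{r^2}\le C\bar v(L)\Bigl(\frac{rq(r)}L+\frac1{\sqrt r}\Bigr).
\]
For $x\ge0$ and $K\in\mathcal D$,
\[
\sum_{r\ge KL}r\min\{x/r,1\}^2\le4x\min\{1,x/(KL)\}.
\]
Also, $\bar v(L)/\sqrt L\le C\Psi$ by Lemma~\ref{lem:scales}. Hence
\[
\E(G_\infty-G_{KL})\le C\Psi\Bigl(\sum_{\up,\dn}\eps\,\E[\hat\ell\min\{1,\eps^2\hat\ell/K\}]+K^{-1/2}\Bigr).
\]
By Lemma~\ref{lem:ladder}(c),(f), it follows that
\begin{equation}\label{eq:far}
\E(G_\infty-G_L)\le C\Psi,\qquad\limsup_{\eps\downarrow0}\frac{\E(G_\infty-G_{KL})}\Psi\le\frac C{\sqrt K}.
\end{equation}
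Together with \eqref{eq:GammaG}, \eqref{eq:upper} and Lemma~\ref{lem:scales}, this proves $\Gamma\le C\Psi$ for $\eps\le\eps_0$.

\subsection{The contribution of one scale}
The weight $\chi$ in the next proposition is needed only in Section~\ref{sec:dist}.

\begin{proposition}\label{prop:scale}
Let $\chi$ be bounded and Lipschitz. Consider a sequence of quadruples $(F,\eps,\lambda,r)$ with $r\in\mathcal D$, and put $h:=\lambda\sqrt{v(r)}$. Suppose that
\[
r\to\infty,\qquad\eps^2r=O(1),\qquad\bar v(r)=O(v(r)),\qquad h\ge r^{1/10},\qquad h/\sqrt r\to0 .
\]
Then
\[
\E\bigl[\chi(\eps W^0)(G_{2r}-G_r)\bigr]=\E\chi(\eps W^0)\,\frac{\lambda^2}2\int_r^{2r}v\,d\Pi_\eps+o\Bigl(\frac{h^2}{\sqrt r}\Bigr).
\]
\end{proposition}

The proof is in Appendix~\ref{app:scale}. It shows that the increment comes from a single long piece, whose far end competes with the maximum.

\subsection{The lower bound}
By Lemma~\ref{lem:scales}, we can fix $\Lambda$ so that the $\Lambda$-regular scales carry at least half of $\sum_{r\le L}v(r)/\sqrt r$. For $r\le L$ we have $\int_r^{2r}v\,d\Pi_\eps\ge4\kappa_1v(r)/\sqrt r$, where $\kappa_1>0$ depends only on $\sigma$. We claim that there is $\delta\in(0,1)$, independent of $(F,\eps,\lambda,r)$, such that
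\begin{equation}\label{eq:lower}
\E(G_{2r}-G_r)\ge\kappa_1\lambda^2v(r)/\sqrt r
\end{equation}
whenever $r\in[1/\delta,L]$ is $\Lambda$-regular and $r^{1/10}\le h\le\delta\sqrt r$. Indeed, a sequence of counterexamples with $\delta\to0$ would contradict Proposition~\ref{prop:scale} with $\chi\equiv1$.

Take $\lambda:=\delta/2$. Then $h\le\delta\sqrt r$ at all scales, because $v(r)\le2r$. At a regular scale, \eqref{eq:vbar} gives $h\ge\lambda\Lambda^{-1/2}r^{1/6}$. So \eqref{eq:lower} holds for all regular $r\in[r_0,L]$, where $r_0$ depends only on the service law. The scales below $r_0$ contribute a bounded amount to $\sum v(r)/\sqrt r$. By monotonicity in the amplitude,
\[
\Gamma=\E G_\infty(c)\ge\E G_\infty(\lambda)\ge\kappa\Psi-C .
\]
For every $\eps\in(0,1]$, Jensen's inequality in \eqref{eq:loynes} gives $\Gamma\ge0$; this is the classical optimality of regular arrivals \cite{Haj83}. The two bounds together give $1+\Gamma\ge\kappa\Psi$ for $\eps\le\eps_0$.

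It remains to treat $\eps\in(\eps_0,1]$, where $\Psi\asymp1$. By \eqref{eq:loynes}, $W$ is nonincreasing in $\eps$. So $\Gamma$ is at most the value of $\E W$ at $\eps_0$, which is bounded uniformly in $F$. This completes the proof of Theorem~\ref{thm:law}.\qed

\subsection{Proof of the heavy-traffic asymptotics}
Fix $F$ and take $\lambda=c$. By Fubini's theorem and subadditivity of the square root, $\E\sqrt D<\infty$ if and only if $\E|T_0|^{1/2}<\infty$. In both cases we shall also show that, for bounded Lipschitz $\chi$,
\begin{equation}\label{eq:weighted}
\E[\chi(\eps W^0)G]=\Gamma\,\E\chi(\eps W^0)+o(\Psi).
\end{equation}

\medskip
\noindent\emph{Case 1: $\E\sqrt D<\infty$.}
Now $\Psi$ is bounded, so $\sum_r\bar v(r)/\sqrt r<\infty$ by Lemma~\ref{lem:scales}. By \eqref{eq:upper}, $\E(G-G_r)\to0$ as $r\to\infty$, uniformly in $\eps$. Build the pieces for all $\eps$ from the same service requirements. Almost surely, each $\ell_i$ equals, for small $\eps$, its finite value at $\eps=0$. Hence $Z_k\to Z^0_k$ for every $k$. For fixed $r$ we have $G_r\le2M_r$, so $\E G_r$ converges to its counterpart for $Z^0$. Letting $r\to\infty$ proves (a).

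For fixed $r$, the variable $G_r$ depends only on $Y$ and the first $r$ pieces on each side. With probability tending to one, $W^0=s_r^\up+W'$, where $W'$ is a copy of $W^0$ built from the later pieces, and $\eps s^\up_r\to0$ almost surely. This gives \eqref{eq:weighted}.

\medskip
\noindent\emph{Case 2: $\E\sqrt D=\infty$.}
Now $\Gamma\asymp\Psi\to\infty$. Fix $K\in\mathcal D$, $\Lambda\ge1$ and $\gamma>0$. At each scale we compare
\[
\E[\chi(\eps W^0)(G_{2r}-G_r)]\qquad\text{with}\qquad\E\chi(\eps W^0)\,\frac{c^2}2\int_r^{2r}v\,d\Pi_\eps .
\]
Both are at most $C\bar v(r)/\sqrt r$ in absolute value. Since $v(r)/r\to0$, Proposition~\ref{prop:scale} applies to every sequence of $\Lambda$-regular scales $r\to\infty$ with $r<KL$. So there is $r_0$, independent of $\eps$, such that the two expressions differ by at most $\gamma v(r)/\sqrt r$ for all regular $r\in[r_0,KL)$. By Lemma~\ref{lem:scales}, the total difference over $r<KL$ is at most
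\[
C\sqrt{r_0}+C\sqrt K\,(\gamma+\Lambda^{-1/2})\,\Psi .
\]
For the scales $r\ge KL$ we use \eqref{eq:far}, together with the following consequence of \eqref{eq:chi}:
\[
\int_{KL}^\infty v\,d\Pi_\eps\le\frac{v(L)}{KL^2}\int_0^\infty u^2\,\Pi_\eps(du)=\frac{v(L)\,\sigma^2}{KL^2\eps^3}\le\frac{C\Psi}K .
\]
Let $\eps\downarrow0$, then $\gamma\downarrow0$ and $\Lambda\to\infty$, and finally $K\to\infty$. Since $c\to1$ and $\int_1^\infty v\,d\Pi_\eps=\int_0^\infty V\,d\Pi_\eps+O(1)$, we obtain
\[
\E[\chi(\eps W^0)G]=\E\chi(\eps W^0)\,\frac12\int_0^\infty V\,d\Pi_\eps+o(\Psi).
\]
The choice $\chi\equiv1$ gives the asymptotics in (b), and \eqref{eq:weighted} follows. The equality in (b) is \eqref{eq:chi}.\qed

\section{Examples}\label{sec:examples}

We take the two families considered in \cite{DM26}.

\subsection{Laplace unpunctuality}
Let $T_0$ have density $e^{-|x|/b}/(2b)$. The law of $D/b$ does not depend on $b$, so Theorem~\ref{thm:law} gives
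\[
1+\Gamma\asymp1+\min\{\sqrt b,\,1/\eps\},
\]
uniformly in $b>0$ and $\eps\in(0,1]$. By the Pollaczek--Khinchine formula, Poisson arrivals would add $1/(2\eps)+O(1)$ to the punctual mean. Thus, for $1\ll b\ll\eps^{-2}$, the Poisson model overstates the price by a factor of order $1/(\eps\sqrt b)$. That the Poisson approximation can fail for the queue was observed in \cite{GNS11} and, as reported in \cite{DM26}, by De Turck and Fiems.

\subsection{Double Pareto unpunctuality}
Suppose that $\Pbb(|T_0|>x)\sim C_0x^{-\alpha}$ with $\alpha,C_0>0$. Then $\Pbb(D>x)\sim2C_0x^{-\alpha}$, and $V(t)\sim2C_0t^{1-\alpha}/(1-\alpha)$ if $\alpha<1$. Substituting in Theorem~\ref{thm:sharp}, we find that, as $\eps\downarrow0$,
\begin{align*}
\Gamma&\to\Gamma_0<\infty&&\text{if }\alpha>\tfrac12,\\
\Gamma&\sim\frac{4C_0}{\sigma\sqrt{2\pi}}\,\log\frac1\eps&&\text{if }\alpha=\tfrac12,\\
\Gamma&\sim\frac{C_0\,\E|N|^{-2\alpha}}{(1-\alpha)\,\sigma^{2\alpha}}\;\eps^{2\alpha-1}&&\text{if }\alpha<\tfrac12 .
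\end{align*}
For $\tfrac12<\alpha<1$, the variance of the arrival counts grows like a power of time, and yet the price is bounded. Deterministic service behaves differently: there, Pareto lateness with finite mean already makes the critically loaded workload grow like $\log t/\log\log t$ \cite{ACGX22}.

\section{The workload distribution}\label{sec:dist}

\subsection{When unpunctuality can be ignored}
Because Theorem~\ref{thm:law} is uniform in $F$, it gives an exact criterion for the validity of the punctual approximation to the mean.

\begin{corollary}
Under Assumption~\ref{ass}, consider any sequence of pairs $(F,\eps)$ with $\eps\to0$. Then $\E W/\E W^0\to1$ if and only if $\eps^2D\to0$ in probability.
\end{corollary}

\begin{proof}
By \eqref{eq:W0}, the first condition means that $\eps\Gamma\to0$. By Theorem~\ref{thm:law}, this is equivalent to $\E\min\{\eps\sqrt D,1\}\to0$.
\end{proof}

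\subsection{The correction to the distribution}
Let $\mathcal W$ and $\Theta$ be the value and the location of the maximum of $\sigma B_t-t$ over $t\ge0$, where $B$ is a standard Brownian motion. Then $\mathcal W$ is exponential, and $\E\mathcal W=\E\Theta=\sigma^2/2$.

\begin{theorem}\label{thm:dist}
Under Assumption~\ref{ass}, fix $F$, and let $\phi:\R\to\R$ have bounded derivatives of orders $1$, $2$ and $3$. As $\eps\downarrow0$,
\[
\E\phi(\eps W)-\E\phi(\eps W^0)=\eps\Gamma\,\E\phi'(\mathcal W)+\frac{\eps^2}2\,\E\bigl[\phi''(\mathcal W)\,V(\Theta/\eps^2)\bigr]+o\bigl(\eps(1+\Gamma)\bigr).
\]
If $\E|T_0|^{1/2}<\infty$, then unpunctuality acts to this order as a deterministic shift:
\[
\E\phi(\eps W)=\E\phi\bigl(\eps(W^0+\Gamma_0)\bigr)+o(\eps).
\]
\end{theorem}

\begin{proof}
Put $w:=\eps W^0$, $x:=\eps cX_\tau$ and $z:=\eps G$. By \eqref{eq:path} and Taylor's formula,
\[
\phi(\eps W)=\phi(w)+\phi'(w)(x+z)+\tfrac12\phi''(w)x^2+\varrho,
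\]
where
\[
|\varrho|\le C\bigl(x^2\min\{1,|x|\}+z\min\{1,z\}+|x|\min\{1,z\}\bigr).
\]
Recall that $1+\Gamma\asymp\Psi$ and $\eps^2v(L)\le C\eps\Psi$.

\medskip
\noindent\emph{Step 1: The location of the maximum.}
By Lemma~\ref{lem:ladder}(b),(c),
\[
\eps^2\E\tau=\eps^2\E\hat\ell^\up/p\to\sigma^2/2 .
\]
In particular, $\eps^2\tau$ is tight. Donsker's theorem and the uniqueness of the Brownian maximizer then give $(w,\eps^2\tau)\Rightarrow(\mathcal W,\Theta)$. Since the means converge, $\eps^2\tau$ is uniformly integrable along any sequence $\eps\downarrow0$. The same holds for $v(\tau)/v(L)\le1+\tau/L$.

\medskip
\noindent\emph{Step 2: The main terms.}
We have $\E[\phi'(w)x]=0$. By \eqref{eq:weighted},
\[
\E[\phi'(w)z]=\eps\Gamma\,\E\phi'(\mathcal W)+o(\eps\Psi).
\]
By Proposition~\ref{prop:X}(b),(c), for each $\gamma>0$ there is $C_\gamma$ with $|\E X_n^2-V(n)|\le\gamma v(n)+C_\gamma$ for all $n\ge0$. Hence
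\[
\E[\phi''(w)x^2]=\eps^2\E[\phi''(w)V(\tau)]+o(\eps\Psi).
\]
The functions $t\mapsto V(t/\eps^2)/v(L)$ are nonnegative, concave and at most $1+t$. They are therefore equicontinuous on compact subsets of $(0,\infty)$. As $\Theta>0$ almost surely, Step 1 gives
\[
\E[\phi''(w)V(\tau)]=\E[\phi''(\mathcal W)V(\Theta/\eps^2)]+o(v(L)).
\]

\medskip
\noindent\emph{Step 3: The remainder.}
Conditioning on $R$, we get $\E x^2\le C\eps^2\E v(\tau)\le C\eps\Psi$ and
\[
\E[x^2\min\{1,|x|\}]\le C\eps^2\,\E\bigl[v(\tau)\min\{1,\eps\sqrt{v(\tau)}\}\bigr]=o(\eps\Psi),
\]
by uniform integrability and $\eps^2v(L)\to0$. Next,
\[
z\min\{1,z\}\le2\eps(G-G_{KL})+\eps^2G_{KL}^2 .
\]
Bound one factor $G_{KL}$ by $2M_{KL}$, and expand the other using \eqref{eq:incr}. Lemmas~\ref{lem:chain}, \ref{lem:scales} and~\ref{lem:near}(a) give
\[
\E G_{KL}^2\le C\|M_{KL}\|_2\sum_{r\le KL}\frac{\|M_r(1+M_r)\|_2}{\sqrt r}\le CK\sqrt{\bar v(L)}\,\Psi .
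\]
Here $\bar v(L)/L=\max_{l\le L}(l/L)^{2/3}v(l)/l\to0$. Using \eqref{eq:far} and letting $K\to\infty$, we get $\E[z\min\{1,z\}]=o(\eps\Psi)$. The last term of the remainder has expectation $o(\eps\Psi)$ by the Cauchy--Schwarz inequality. This proves the expansion.

If $\E\sqrt D<\infty$, then $V(t)=o(\sqrt t)$ by dominated convergence, so the term with $\phi''$ is $o(\eps)$. The last statement now follows from Theorem~\ref{thm:sharp}(a).
\end{proof}

\appendix

\section{Proof of Lemma \ref*{lem:ladder}}\label{app:ladder}

Choose $\eps_0,\delta_0>0$ such that $\zeta=S_1-c$ satisfies $\Pbb(\zeta\ge\delta_0)\ge\delta_0$ and $\Pbb(\zeta\le-\delta_0)\ge\delta_0$ for all $\eps\le\eps_0$. Then $\Pbb(\hat H\ge\delta_0)\ge\delta_0$ for both types.

\medskip
\noindent\emph{Proof of (a).}
We have $\E e^{-H}\le e^{-\kappa_0}$ for some $\kappa_0>0$. So $\Pbb(\nu_y>i)=\Pbb(s_i\le y)\le e^{y-\kappa_0i}$, which also bounds $\|\nu_y\|_2$. By the Markov property at the first entrance, an interval of length $y$ has $U$-measure at most $U([0,y])=\E\nu_y$.

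\medskip
\noindent\emph{Proof of (b).}
Since $\zeta\ge-2$, we have $H^\dn\le2$. By \eqref{eq:dual} and (a),
\[
\Pbb(\hat H^\up>x)=\int\Pbb(\zeta>x+u)\,U^\dn(du)\le C\sum_{j\ge0}\Pbb(S_1>x+j).
\]
The right side is integrable in $x$, because $\E S_1^2<\infty$. This yields $g$, and $\delta_0^2\le\mu\le C$. Wald's identity gives $\eps\E\ell^\dn=\mu^\dn$, and letting $s\uparrow1$ in \eqref{eq:WH} gives $p=1/\E\ell^\dn$.

\medskip
\noindent\emph{Proof of (c).}
We have $\E W^0=\mu^\up/p=\mu^\up\mu^\dn/\eps$, so $\mu^\up\mu^\dn\to\sigma^2/2$ by \eqref{eq:W0}. Wald's second identity reads $\E(\eps\ell^\dn-H^\dn)^2=\sigma^2\mu^\dn/\eps$. As $H^\dn$ is bounded, $\E(\ell^\dn)^2\sim\sigma^2\mu^\dn/\eps^3$. Expanding \eqref{eq:WH} to second order at $s=1$ gives
\[
\E\hat\ell^\up=\frac{\E[\ell^\dn(\ell^\dn-1)]}{2(\E\ell^\dn)^2}\sim\frac{\sigma^2}{2\eps\mu^\dn}\sim\frac{\mu^\up}\eps .
\]
After decreasing $\eps_0$ if necessary, $\E\hat\ell\le C/\eps$ for both types.

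\medskip
\noindent\emph{A transform limit.}
Let $t\to\infty$ and $\eps\sqrt t\to a\in[0,\infty)$. We claim that, for both types and every $z>0$,
\begin{equation}\label{eq:LT}
\frac{\sqrt t}\mu\,\E\bigl[1-e^{-z\hat\ell/t}\bigr]\to\theta_a(z).
\end{equation}
Let $\theta>0$ solve $\log\E e^{-\theta\zeta}=z/t$. Since $S_1\ge0$, the left side is finite and equals $\eps\theta+\sigma^2\theta^2/2+o(\theta^2)$. Hence $\theta\sqrt t\to\theta_a(z)$. The martingale $e^{-\theta R_n-zn/t}$ is bounded up to time $\ell^\dn$, so optional stopping gives
\[
\E[1-e^{-z\ell^\dn/t}]=\E\bigl[(e^{\theta H^\dn}-1)e^{-z\ell^\dn/t}\bigr]\sim\theta\mu^\dn .
\]
Here we used that $H^\dn\le2$, and that $\ell^\dn$ is at most its almost surely finite value at $\eps=0$. This is \eqref{eq:LT} for type $\dn$. By \eqref{eq:WH} and (b),
\[
\sqrt t\,\mu^\dn\,\E[1-e^{-z\hat\ell^\up/t}]=\frac{\sqrt t\,\mu^\dn(1-e^{-z/t})}{\E[1-e^{-z\ell^\dn/t}]}-\eps\sqrt t\to\frac z{\theta_a(z)}-a=\frac{\sigma^2}2\theta_a(z).
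\]
Since $\mu^\up\mu^\dn\to\sigma^2/2$, this is \eqref{eq:LT} for type $\up$.

\medskip
\noindent\emph{Proof of (d).}
For $t\ge\eps^{-2}$, use (c). If the bound failed for $t\le\eps^{-2}$, it would fail along a sequence with $t\to\infty$ and $\eps\sqrt t$ convergent. This contradicts \eqref{eq:LT}, because $\min\{x,1\}\le2(1-e^{-x})$.

\medskip
\noindent\emph{Proof of (e).}
After division by $z$, \eqref{eq:LT} says that the Laplace transforms of the two sides of (e), as functions of $u$, converge. By the extended continuity theorem \cite[Section XIII.1]{Fel71}, their integrals over bounded intervals converge. The functions are monotone and the limit is continuous, so they converge pointwise.

\medskip
\noindent\emph{Proof of (f).}
Take $t=K/\eps^2$ and $a=\sqrt K$. Since $x\min\{1,x\}\le3(x-1+e^{-x})$ for $x\ge0$, part (c) and \eqref{eq:LT} give
\[
\eps\,\E[\hat\ell\min\{1,\hat\ell/t\}]\le3\bigl(\eps\E\hat\ell-\eps t\,\E[1-e^{-\hat\ell/t}]\bigr)=3\mu\bigl(1-a\theta_a(1)+o(1)\bigr).
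\]
Finally, $1-a\theta_a(1)=\sigma^2\theta_a(1)^2/2\le\sigma^2/(2K)$.\qed

\section{Proof of Proposition \ref*{prop:scale}}\label{app:scale}

By passing to subsequences, we may assume that $\eps\sqrt r\to a$. Put
\[
\eta:=h/\sqrt r,\qquad b:=\eta r,\qquad\xi:=\lambda Y,\qquad M:=\lambda M_r,\qquad\omega:=\lambda\,\omega_r(2b).
\]
The error we must achieve is $o(h\eta)$. We have $h\to\infty$, $\eta\to0$ and $h^2\ll b\ll r$. By Lemma~\ref{lem:chain},
\[
\|M\|_8=O(h),\qquad\E\omega=o(h).
\]
Fix $\beta\ge1$ and let $y:=\beta h$. Implied constants may depend on $\beta$, $\chi$ and the sequence. Constants written $C'$ do not depend on $\beta$.

\medskip
\noindent\emph{Step 1: Restriction to near-maxima.}
Let $\mathcal N:=\{k:Z_k\le y\}$. Let $J$ be the value of $G_{2r}-G_r$ when both maxima are restricted to $\mathcal N$. The restriction has no effect if $M\le y$, and $J$ also satisfies \eqref{eq:incr}. By Lemma~\ref{lem:near}(a),
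\begin{equation}\label{eq:trunc}
\E|G_{2r}-G_r-J|\le\frac C{\sqrt r}\,\E[M(1+M);M>y]\le\frac{C\,\E M^3}{y\sqrt r}\le\frac{C'h\eta}\beta .
\end{equation}

\medskip
\noindent\emph{Step 2: An exceptional event.}
Let $n:=\lceil2y/\kappa_0\rceil$. We consider only the $2n$ independent pieces with index $i\le n$, including any that follow an infinite one. Call a piece \emph{long} if $\hat\ell_i>r/2$. By Lemma~\ref{lem:ladder}(d), a given piece is long with probability $O(r^{-1/2})$. The same bound shows that, for any subfamily of the pieces and any $t\ge1$,
\begin{equation}\label{eq:sum}
\Pbb\Bigl(\sum\hat\ell_i>t\Bigr)\le Cn/\sqrt t .
\end{equation}
Let $\mathcal E$ be the union of the following events:
\begin{enumerate}[label=(E\arabic*)]
\item $s_n\le y$ on one of the two sides;
\item no piece is long, but the $2n$ values $\hat\ell_i$ sum to more than $r$;
\item some piece is long, and the other $2n-1$ values $\hat\ell_i$ sum to more than $b$;
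\item some long piece has $|R^{(i)}_j|\le y$ for some $j\in[b,\ell_i-b]$;
\item some $\hat\ell_i$ is within $b$ of $r$ or of $2r$;
\item some long piece has $H_i>\sqrt h$ or $s_{i-1}\in(y-\sqrt h,y]$.
\end{enumerate}
We show that $\Pbb(\mathcal E)=o(\eta)$.

The event (E1) has probability at most $2e^{-y}$, which is $o(\eta)$ because $y\ge r^{1/10}$.

On (E2), list the pieces in a fixed order and stop when their sum first exceeds $r/4$. The sum is then at most $3r/4$, so the remaining pieces also sum to more than $r/4$. By \eqref{eq:sum} and independence, the probability is $O(\eta^2)$.

By \eqref{eq:sum}, the event (E3) has probability $O(n^2/\sqrt{rb})=O(\eta^{3/2})$.

For (E4), consider one piece. If $j\le r/4$, then $\ell_i>b$, and the excursion survives for $r/4$ steps after the first time $j'\ge b$ with $|R^{(i)}_{j'}|\le y$. If $j>r/4$, then $\ell_i>r/4$, and it survives for $b/2$ steps after the first such time $j'\ge r/4$. Apply the strong Markov property at $j'$, and Lemma~\ref{lem:near}(c) before and after it. Since $\eps=O(r^{-1/2})$, each alternative has probability $O(y/\sqrt{rb})$. Summing over the pieces gives $O(\eta^{3/2})$.

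Since $b/r\to0$ and $\Pi_a$ has no atoms, Lemma~\ref{lem:ladder}(e) shows that (E5) has probability $n\cdot o(r^{-1/2})=o(\eta)$.

For (E6), Lemma~\ref{lem:ladder}(a),(b) bound the overshoot over any level $z\ge0$:
\[
\Pbb(x<s_{\nu_z}-z<\infty)\le\int_{[0,z]}g(z-u+x)\,U(du)\le C\sum_{j\ge0}g(x+j).
\]
This tends to $0$ as $x\to\infty$. As $\Pbb(\ell>r/2)=O(r^{-1/2})$, the Markov property at time $r/2$ gives
\begin{equation}\label{eq:over}
\Pbb(\hat\ell>r/2,\ \hat H>\sqrt h)=o(r^{-1/2})
\end{equation}
for type $\up$. For type $\dn$ this is trivial, since $H^\dn\le2$. Moreover, $U((y-\sqrt h,y])=O(\sqrt h)$, and $s_{i-1}$ is independent of $\ell_i$. So (E6) has probability $o(\eta)$.

\medskip
\noindent\emph{Step 3: Reduction to one competitor.}
Define
\[
J':=\sum_{\up,\dn}\ \sum_{i\le n}\1\{r<\ell_i\le2r,\ s_{i-1}\le y\}\,(\xi_{\mp\ell_i}-s_{i-1})^+,
\]
with the minus sign for type $\up$. We claim that, outside $\mathcal E$,
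\begin{equation}\label{eq:JJ}
|J-J'|\le(2\omega+\sqrt h)\,\1\{\text{some piece is long}\}.
\end{equation}
Outside (E1), every nonzero point of $\mathcal N$ lies in one of our finite pieces. If no piece is long, then $\mathcal N\subset[-r,r]$ and $J=J'=0$.

Otherwise there is exactly one long piece. Say it is the $i$th on the positive side; the negative side is treated in the same way. If $s_{i-1}>y$, then $\mathcal N\subset[-b,b]$, and again $J=J'=0$. If $s_{i-1}\le y$, then $s_i\le y$, since (E6) fails. Since (E3) and (E4) fail, \eqref{eq:pieces} shows that $\mathcal N=\mathcal N_0\cup\mathcal N_1$, where
\[
0\in\mathcal N_0\subset[-2b,2b],\qquad t_i\in\mathcal N_1\subset[\ell_i-b,\ell_i+b].
\]
Since (E5) fails, $\mathcal N_1$ lies inside $(r,2r]$ if $\ell_i$ does, and is disjoint from it otherwise. In the second case $J=J'=0$. In the first case,
\[
J=\Bigl(\max_{\mathcal N_1}(\xi-Z)-\max_{\mathcal N_0}(\xi-Z)\Bigr)^+ .
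\]
The maximum over $\mathcal N_0$ lies in $[0,\omega]$. The minimum of $Z$ on $\mathcal N_1$ is $Z_{t_i}=s_i$, so the maximum over $\mathcal N_1$ is within $\omega$ of $\xi_{\ell_i}-s_i$. As $H_i\le\sqrt h$, this proves \eqref{eq:JJ}.

The pieces are independent of $\xi$, and some piece is long with probability $O(\eta)$. So the right side of \eqref{eq:JJ} has expectation $o(h\eta)$. On $\mathcal E$ we use $J\le M$ and $J'\le Mn_*$, where $n_*$ is the number of long pieces. We have
\[
\E[n_*;\mathcal E]\le\Pbb(\mathcal E)+\E[n_*(n_*-1)]=o(\eta)+O(\eta^2).
\]
Hence
\begin{equation}\label{eq:JJ2}
\E|J-J'|=o(h\eta).
\end{equation}

\medskip
\noindent\emph{Step 4: Removal of the weight.}
The terms of type $\dn$ in $J'$ are independent of $W^0$. When the $i$th term of type $\up$ is nonzero, $W^0=s_{i-1}+H_i+W'$. Here $s_{i-1}\le y$, and $W'$ is a copy of $W^0$ that is independent of $\xi$ and of the first $i$ pieces. Since $\eps y\to0$, \eqref{eq:over} shows that replacing $\chi(\eps W^0)$ by $\chi(\eps W')$ changes the expectation of this term by $o(h/\sqrt r)$, uniformly in $i$. Summing over $i\le n$,
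\begin{equation}\label{eq:weight}
\E[\chi(\eps W^0)J']=\E\chi(\eps W^0)\,\E J'+o(h\eta).
\end{equation}

\medskip
\noindent\emph{Step 5: Evaluation.}
Let $f_k(u):=\E(\xi_k/h-u)^+$. Since $\sum_{i\ge n}\Pbb(s_i\le y)=O(e^{-y})$, independence gives
\[
\E J'=h\sum_{\up,\dn}\ \sum_{r<k\le2r}\Pbb(\ell=k)\int_{[0,y]}f_{\mp k}(u/h)\,U(du)+o(h\eta).
\]
We have $ph\to0$, and the variables $\hat H$ are uniformly integrable by Lemma~\ref{lem:ladder}(b). The weak law of large numbers therefore gives $\mu\nu_{uh}/h\to u$ in probability, for every $u>0$. These variables are bounded in $L^2$, so
\[
\mu\,U([0,uh])/h\to u .
\]
The functions $f_k$, $|k|\le2r$, are uniformly bounded and $1$-Lipschitz on $[0,\beta]$. Hence the integral above equals $(h/\mu)\bigl(\int_0^\beta f_{\mp k}(u)\,du+o(1)\bigr)$, uniformly in $k$. Since $v(r)\ge h^2/4\to\infty$, Proposition~\ref{prop:X} gives, uniformly in $r<k\le2r$,
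\[
\int_0^\infty f_{\mp k}(u)\,du=\frac{\E(\xi_{\mp k}^+)^2}{2h^2}=\frac{v(k)}{4v(r)}+o(1),\qquad\int_\beta^\infty f_{\mp k}(u)\,du\le\frac{C'}\beta .
\]
The functions $u\mapsto v(ru)/v(r)$ are also uniformly bounded and $1$-Lipschitz on $[1,2]$. So Lemma~\ref{lem:ladder}(e) shows that, up to an error of at most $C'h\eta/\beta+o(h\eta)$, each of the two types contributes
\[
\frac{h^2}{4\sqrt r}\int_1^2\frac{v(ru)}{v(r)}\,\Pi_a(du)=\frac{\lambda^2}4\int_r^{2r}v\,d\Pi_\eps+o(h\eta)
\]
to $\E J'$. Combine this with \eqref{eq:trunc}, \eqref{eq:JJ2} and \eqref{eq:weight}, and let $\beta\to\infty$.\qed

\begin{thebibliography}{ACGX22}

\bibitem[ACGX22]{ACGX22} V.~F. Araman, H.~Chen, P.~W. Glynn and L.~Xia. On a single server queue fed by scheduled traffic with Pareto perturbations. \emph{Queueing Syst.} 100:61--91, 2022.

\bibitem[AG05]{AG05} V.~F. Araman and P.~W. Glynn. Diffusion approximations for the maximum of a perturbed random walk. \emph{Adv. Appl. Probab.} 37(3), 2005.

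\bibitem[AG12]{AG12} V.~F. Araman and P.~W. Glynn. Fractional Brownian motion with $H<1/2$ as a limit of scheduled traffic. \emph{J. Appl. Probab.} 49(3), 2012.

\bibitem[AG22]{AG22} V.~F. Araman and P.~W. Glynn. Stability of a queue fed by scheduled traffic at critical loading. arXiv:2212.04164, 2022.

\bibitem[AG23]{AG23} V.~F. Araman and P.~W. Glynn. Gaussian limits for scheduled traffic with super-heavy tailed perturbations. arXiv:2303.05939, 2023.

\bibitem[AGP95]{AGP95} S.~Asmussen, P.~Glynn and J.~Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5:875--896, 1995.

\bibitem[Asm03]{Asm03} S.~Asmussen. \emph{Applied Probability and Queues}, second edition. Springer, 2003.

\bibitem[BDR22]{BDR22} K.~Bisewski, K.~D\k{e}bicki and T.~Rolski. Derivatives of sup-functionals of fractional Brownian motion evaluated at $H=1/2$. \emph{Electron. J. Probab.} 27, 2022.

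\bibitem[Ber93]{Ber93} J.~Bertoin. Splitting at the infimum and excursions in half-lines for random walks and L\'evy processes. \emph{Stochastic Process. Appl.} 47:17--35, 1993.

\bibitem[BG06]{BG06} J.~Blanchet and P.~Glynn. Complete corrected diffusion approximations for the maximum of a random walk. \emph{Ann. Appl. Probab.} 16:951--983, 2006.

\bibitem[DM26]{DM26} S.~Della Corte and M.~Mandjes. Sample-path large deviations for scheduled arrival processes with unpunctuality. arXiv:2607.12666, 2026.

\bibitem[Fel71]{Fel71} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, second edition. Wiley, 1971.

\bibitem[FW89]{FW89} K.~W. Fendick and W.~Whitt. Measurements and approximations to describe the offered traffic and predict the average workload in a single-server queue. \emph{Proc. IEEE} 77:171--194, 1989.

\bibitem[GNS11]{GNS11} G.~Guadagni, S.~Ndreca and B.~Scoppola. Queueing systems with pre-scheduled random arrivals. \emph{Math. Methods Oper. Res.} 73:1--18, 2011.

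\bibitem[Haj83]{Haj83} B.~Hajek. The proof of a folk theorem on queuing delay with applications to routing in networks. \emph{J. ACM} 30:834--851, 1983.

\bibitem[Kin62]{Kin62} J.~F.~C. Kingman. On queues in heavy traffic. \emph{J. Roy. Statist. Soc. Ser. B} 24:383--392, 1962.

\bibitem[Loy62]{Loy62} R.~M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58:497--520, 1962.

\bibitem[Mer60]{Mer60} A.~Mercer. A queueing problem in which the arrival times of the customers are scheduled. \emph{J. Roy. Statist. Soc. Ser. B} 22:108--113, 1960.

\bibitem[Sie79]{Sie79} D.~Siegmund. Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11:701--719, 1979.

\bibitem[Tan89]{Tan89} H.~Tanaka. Time reversal of random walks in one-dimension. \emph{Tokyo J. Math.} 12:159--174, 1989.

\bibitem[Win59]{Win59} C.~B. Winsten. Geometric distributions in the theory of queues. \emph{J. Roy. Statist. Soc. Ser. B} 21:1--35, 1959.

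\bibitem[WY18]{WY18} W.~Whitt and W.~You. Using robust queueing to expose the impact of dependence in single-server queues. \emph{Oper. Res.} 66:184--199, 2018.

\end{thebibliography}
\end{document}
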